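# Menu Size Sets the Resolution of Choice Data: Optimal Recovery of Partworths and Top-$K$ Items under Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Counting wins ranks the items of a random utility model with i.i.d. noise, without knowledge of the noise law. It does not say how far apart the items are, and it can fail when their noise laws differ. We solve both problems by counting wins separately for each menu size, and we determine the best possible accuracy. Suppose that menus have at most $m$ items, each item is displayed $D$ times, and the unknown noise densities have $s$ bounded derivatives. Put $L=\min\{m,\log D\}$. For large catalogues with a common noise law, the minimax error in recovering all the utilities, up to location and scale, is $\Theta(L^{-(2s+1)})$. When every item has its own noise law, the smallest utility gap that allows exact top-$K$ recovery is $\Theta(L^{-(s+1)})$. Both results allow arbitrary dependence within small unknown groups of items. For analytic noise, including logit and probit, accuracy $\delta$ takes menus of size $O(\log(1/\delta))$ and $n\log n\cdot\mathrm{poly}(1/\delta)$ choices among $n$ items. The limit set by $m$ persists with infinite data: we construct i.i.d. models with different utilities and exactly the same choice probabilities on every menu of size at most $m$.

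## 1 Introduction

A purchase, a click or a vote records one item picked from a menu. A random utility model (RUM) explains such data by giving each item a fixed utility, its *partworth*, and adding noise before the user picks the best item. The noise law is rarely known.

Nguyen (2022) showed that it need not be known for ranking, provided the noise terms are i.i.d. With uniformly random menus, the Borda count, which tallies wins, finds the top $K$ items for a broad class of noise laws. That paper also found that under the multinomial logit (MNL) model, the menu size changes the sample complexity by only a bounded factor.

**Our motivation:** Two basic questions remain. The first is whether the partworths themselves can be recovered without knowing the noise. A ranking does not tell us whether the best item leads by a little or a lot. Pairwise data cannot settle this in general: if a catalogue has three quality levels, its pairwise choice probabilities amount to three numbers, however many items it contains.

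The second question closes Nguyen's paper. Can we rank efficiently when the noise terms are non-identical or dependent? An item may then win often just because its noise is more dispersed.

The menu size governs both answers. Each additional size reveals one more moment of an item's rank in the population, and the number of moments sets the finest difference that the data can resolve.

**Our contributions:**

- In Sections 3 and 4, we give a *signed Borda count*, which combines win counts across menu sizes. It recovers the top $K$ items under unknown, non-identical and locally dependent noise, down to a gap of order $m^{-(s+1)}$.
- In Section 4.4, we show that with a common noise law the same counts determine every partworth to within $O(m^{-(2s+1)})$. This needs no covariates and no assumption on how the partworths are spaced.
- In Section 5, we prove matching lower bounds. They hold even if one knows the exact distribution of rankings on every menu of size at most $m$. We also show that $D$ displays per item impose the same limits with $\log D$ in place of $m$, even for adaptively chosen menus of any size.
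- In Section 6, we combine these bounds into minimax rates in the menu size and the amount of data.

### 1.1 Related works

Shah and Wainwright (2018) analyzed the Borda count for pairs, and Nguyen (2022) extended it to menus. Alovisetti et al. (2026) learn rankings under unknown i.i.d. log-concave noise. These guarantees are ordinal. Vojnović and Yun (2017) estimate partworths and study the effect of menu size when the noise law is known. Cherapanamjeri et al. (2025) treat dependent noise within the Gaussian family. Komarova (2026) studies what median restrictions reveal about rankings in multinomial choice.

Classical cardinal results for unknown noise use a rich supply of alternatives (Debreu, 1958; Yellott, 1977) or of covariates (Shi et al., 2018). We know of no earlier rate in the menu size that holds for arbitrary partworths. Closest to our lower bound is the work of Rockwell and Yellott (1979), who found different noise laws that are equivalent for experiments with a given number of alternatives. We borrow their use of band-limited densities. Their examples concern ambiguity of the noise law, while ours make the partworths ambiguous, by the largest possible order of magnitude.

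Several other ingredients have precedents. Halpern et al. (2024) characterize the positional scoring rules computable from small queries. Tian et al. (2017) recover distributions from noisy moments, and Aiyer and Shao (2026) use moment matching for lower bounds on repeated comparisons. Our localized kernel follows Gottlieb and Tadmor (1985). Transformations that make curves parallel, and their periodic ambiguity, were studied by Levine (1970); see Ridder (1990) and Horowitz (1996) for related transformation models. Lemma 4.4 is in the spirit of the cancellation conditions of Luce and Tukey (1964).

## 2 Notations and problem formulation

There are $n\ge3$ items. Item $i$ has partworth $U_i$ and perceived utility $X_i=U_i+\epsilon_i$, where $\epsilon_i$ has distribution function $F_i$. Shown a menu $S$, a user draws a fresh noise vector and picks the item of $S$ with the largest perceived utility. We write $\rho(i|S)$ for the probability that this item is $i$.

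**Definition 1.** Let $s\ge0$ be an integer and $B\ge1$. A noise law is *$(s,B)$-regular* if it has no atoms, has median $0$, and on $[-4,4]$ has an $s$ times continuously differentiable density $f$ with
$$f\ge 1/B,\qquad |f^{(j)}|\le B\quad(0\le j\le s).$$
We write $s=\infty$ for the analytic class, in which the upper bounds are replaced by $|f^{(j)}|\le B^{j+1}j!$ for all $j\ge0$.

**Definition 2.** A RUM is *regular* if:

- $U\in[0,1]^n$ and every $F_i$ is $(s,B)$-regular;
- ties between perceived utilities have probability zero;
- the items can be partitioned into groups of size at most $d$ whose noise vectors are mutually independent.

It is *homogeneous* if, in addition, all $F_i$ equal one law $F$, $\min_iU_i=0$ and $\max_iU_i=1$.

The last two conditions fix the location and scale, which choices cannot reveal. The noise laws and the groups are unknown, and nothing is assumed about the tails.

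After normalization, every IID-RUM with non-constant partworths and a positive continuous noise density is homogeneous with $d=1$, $s=0$ and some $B$. MNL, probit and nested logit models are homogeneous with $s=\infty$, where $d$ bounds the nest size. Probit models with unequal variances are regular.

We consider two goals. *Partworth recovery* asks for $\hat U$ with $\|\hat U-U\|_\infty$ small, in a homogeneous RUM. *Top-$K$ recovery* asks for the set of the $K$ largest partworths, in a regular RUM. We write $\Delta_K$ for the gap between the $K$-th and $(K+1)$-th largest partworths.

Throughout, $c$ and $C$ are positive constants that depend only on $s$ and $B$. We use the Sobolev norms $\|w\|_{(k)}^2=\sum_{j\le k}\|w^{(j)}\|_2^2$, taken over one period when $w$ is periodic.

## 3 The signed Borda count algorithm

Let $4\le m\le n$ and $\ell=\lfloor m/4\rfloor$, and let $T_j$ be the Chebyshev polynomial of degree $j$. The algorithm uses two fixed tables of weights:
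$$\gamma_{jk}=\binom{n-1}{k-1}\sum_{r=0}^{k-1}(-1)^{k-1-r}\binom{k-1}{r}T_j\Big(1-\frac{2r}{n-1}\Big),$$
$$\lambda_j=4^{-\ell}\sum_{|t|\le\ell}\binom{2\ell}{\ell+t}\min\Big\{1,\Big(3-\frac{|j-t|}{\ell}\Big)_+\Big\}.$$
An integer $M\ge1$ sets the numerical precision.

**Algorithm 1: the signed Borda count.** The input is the winners of $N_k$ menus of size $k$, for $k=2,\dots,m$.

1. Let $W_i^{(k)}$ be the number of size-$k$ menus won by $i$. Put $\hat\tau_i^{(k)}=nW_i^{(k)}/(kN_k)$ and $\hat\tau_i^{(1)}=1$.
2. For $1\le j<m$, let $\hat c_{ij}$ be $\sum_{k=1}^{j+1}\gamma_{jk}\hat\tau_i^{(k)}$, clipped to $[-1,1]$. Form the curve
$$\hat H_i(y)=\frac y\pi+\frac2\pi\sum_{j=1}^{m-1}\lambda_j\hat c_{ij}\frac{\sin jy}{j}.$$
3. Start at $y=\pi/2$ and take steps of length $\pi/(2M)$. If $\hat H_i(\pi/2)<1/2$, move right until $\hat H_i\ge1/2$. Otherwise move left until $\hat H_i\le1/2$. Call the stopping point $\hat\mu_i$.
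4. Return the $K$ items with the largest $\hat\mu_i$.

Step 3 terminates because $\hat H_i(0)=0$ and $\hat H_i(\pi)=1$.

We will see that $\hat H_i(y)$ estimates $F_i(\Psi(y)-U_i)$, for one unknown increasing function $\Psi$. In a homogeneous RUM, applying $F^{-1}$ makes these curves parallel, and their offsets are the partworth differences. The next algorithm looks for any smooth function that makes three curves parallel.

For a function $r$ on an interval $I$, let $\|r\|_*$ be the $L^2(I)$ distance of its $s$-fold antiderivative from the polynomials of degree less than $s$. For $s=0$ this is $\|r\|_{L^2(I)}$. Let $C_0=C_0(s,B)$ be a sufficiently large constant. For analytic noise, we run the algorithm with $s=0$.

**Algorithm 2: partworth recovery.**

1. Run Algorithm 1. Let $a$ and $b$ be the items with the smallest and largest $\hat\mu_i$. Put $I=[\hat\mu_a-1/B,\ \hat\mu_b+1/B]$.
2. For each item $i$, minimize
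$$\|Q\circ\hat H_a-Q\circ\hat H_b-1\|_*^2+\|Q\circ\hat H_a-Q\circ\hat H_i-\theta\|_*^2$$
to within $M^{-2}$, over $\theta\in[-2,2]$ and real trigonometric polynomials $Q$ of degree at most $M$ with $\|Q\|_{(s+1)}\le C_0$. Let $\hat\theta_i$ be the resulting $\theta$.
3. Return $\hat U_i=(\hat\theta_i-\min_j\hat\theta_j)/(\max_j\hat\theta_j-\min_j\hat\theta_j)$, with $0/0=0$.

Step 2 minimizes a convex quadratic in $2M+2$ variables over the product of an ellipsoid and an interval. Its coefficients are integrals of explicit functions with polynomially bounded derivatives. After one pass through the winners, both algorithms therefore take $n\cdot\mathrm{poly}(m,M)$ arithmetic operations.

## 4 Sample complexity bound

### 4.1 The sampling model

A *survey* with cap $m$ and budget $D$ offers $N_k$ independent, uniformly random menus of size $k$, for $2\le k\le m$, where $\sum_k kN_k\le nD$. Each item is thus displayed at most $D$ times in expectation. In this section we use the balanced survey $N_k=\lfloor nD/(mk)\rfloor$. Define
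$$\zeta=m^2\sqrt{\frac dn}+8^m\sqrt{\frac{\log n}{D}}+\frac1M,$$
$$\delta_1=m^{-(s+1)}+\zeta,\qquad \delta_2=m^{-(2s+1)}+\zeta .$$
For $s=\infty$, put $\delta_1=\delta_2=e^{-cm}+\zeta$, with $c$ sufficiently small. The three terms of $\zeta$ come from the finite catalogue, the finite sample and the numerical precision.

### 4.2 The generalized Borda scores as moments

Following Nguyen (2022), the generalized Borda score $\tau_i^{(k)}$ is the average of $\rho(i|S)$ over the size-$k$ menus containing $i$. To relate different sizes, define
$$G(x)=\frac1n\sum_{j=1}^nF_j(x-U_j),\qquad A(x)=\arccos(1-2G(x)),\qquad Y_i=A(X_i).$$
Thus $Y_i\in[0,\pi]$ is the perceived utility of item $i$ on an unknown scale shared by all items. Let $H_i$ be its distribution function.

**Lemma 4.1.** *In a regular RUM, for $1\le j<m$ we have $|\gamma_{jk}|\le7^j$ and*
$$\Big|\sum_{k=1}^{j+1}\gamma_{jk}\tau_i^{(k)}-\mathbb E\cos(jY_i)\Big|\le6j^2\sqrt{d/n}.$$

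Menus of size at most $m$ therefore reveal the first $m-1$ frequencies of $H_i$. The remaining error oscillates quickly, so it is much smaller on average than pointwise. Put $J=A([-1,2])$.

**Lemma 4.2.** *Consider a regular RUM and suppose $\zeta\le1$. With probability at least $1-2/n^2$, the errors $e_i=\hat H_i-H_i$ satisfy the following for all $i$.*

*(a) $\sup_J|e_i|\le C\delta_1$.*

*(b) If $s<\infty$, then $|\int e_iw|\le C\delta_2\|w\|_{(s)}$ for every function $w$ on $\mathbb R$ that vanishes outside $J$ and has $s$ square-integrable derivatives.*

### 4.3 Exact top-$K$ recovery

The median of $Y_i$ is $A(U_i)$, whatever the shape of $F_i$. Algorithm 1 ranks the items by estimates of these medians.

**Theorem 4.3.** *In a regular RUM with $\Delta_K>C\delta_1$, Algorithm 1 returns the top $K$ items with probability at least $1-2/n^2$.*

### 4.4 Partworth recovery

The data need not determine $F$ or $\Psi$, so the function $Q$ found by Algorithm 2 may be far from a multiple of $F^{-1}$. The following identity cancels both unknown functions exactly.

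**Lemma 4.4.** *Let $\kappa>0$, and let $\sigma$ be smooth, with $\sigma=0$ on $(-\infty,1]$ and $\sigma=1$ on $[1+\kappa,\infty)$. For $u_1,u_2,u_3\in[0,1]$, with indices modulo $3$, put*
$$v_k(x)=\sigma(x+u_{k+1})-\sigma(x+u_{k+2}).$$
*Each $v_k$ vanishes outside $[0,1+\kappa]$. For all continuous $\psi,\chi$ and all real $\theta_1,\theta_2,\theta_3$,*
$$\sum_{k=1}^3\int\big[\psi(x)-\chi(x-u_k)-\theta_k\big]v_k(x)\,dx=-\sum_{k=1}^3\theta_k(u_{k+1}-u_{k+2}).$$

The left side involves only smooth averages of the residuals. We can therefore use part (b) of Lemma 4.2, which gives the faster rate.

**Theorem 4.5.** *In a homogeneous RUM, Algorithm 2 satisfies $\|\hat U-U\|_\infty\le C\delta_2$ with probability at least $1-2/n^2$.*

The proof also applies to exact scores. So for finite $s$, two homogeneous RUMs with the same Borda scores at sizes $2,\dots,m$ have partworths within $C(m^{-(2s+1)}+m^2\sqrt{d/n})$ of each other.

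## 5 Information-theoretic lower bound

Our algorithms keep only $m-1$ counts per item. In the worst case, the rest of the data improves the accuracy by at most a constant factor when $s$ is finite.

**Theorem 5.1.** *For every $s$ there is $B_0(s)$ such that the following holds. Let $B\ge B_0(s)$, $2\le m\le n$, $1\le K<n$ and $3\le D\le\infty$. Put $L=\min\{m,\log D\}$. There exist:*

*(a) two homogeneous RUMs with i.i.d. noise whose partworth vectors are at $\ell_\infty$ distance at least $cL^{-(2s+1)}$;*

*(b) two regular RUMs with independent noise and different top-$K$ sets, each with $\Delta_K\ge cL^{-(s+1)}$.*

*For $s=\infty$, both bounds read $e^{-CL}$. Each pair has the following property. Any procedure that offers menus of size at most $m$, possibly adaptively, and displays each item at most $D$ times in expectation, yields data distributions within total variation distance $1/9$ under the two models. If $L=m$, the two models have exactly the same distribution of rankings on every menu of size at most $m$.*

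Every test between the two models therefore errs with probability at least $4/9$ under one of them.

The proof has two steps. First, we displace one item's perceived utility by a rapidly oscillating periodic function of its own noise, and show that the data reveal only the *distribution* of the displacement. Second, we view the displacement as a map of a circle. If this map is conjugate to a rotation, the model is an IID-RUM in disguise, and the item's partworth is given by the *rotation number*. We construct two maps with the same distribution of displacements and different rotation numbers.

In (a), the other items may be placed arbitrarily on a grid of mesh $1/\lceil L\rceil$. As in Nguyen's lower bound, many items then share a partworth. For any bounded number of observations, these ties can be broken at an arbitrarily small cost in total variation, because choice probabilities are continuous in $U$.

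## 6 The role of the menu size $m$

Consider all surveys with cap $m$ and budget $D$, and all estimators. Let $\delta^*(m,D)$ be the infimum of the partworth errors that can be guaranteed with probability $3/4$ over homogeneous RUMs. Let $\Delta^*(m,D)$ be the infimum of the gaps above which top-$K$ recovery can be guaranteed with probability $3/4$ over regular RUMs.

**Theorem 6.1.** *Let $B\ge B_0(s)$, $2\le m\le n$, $1\le K<n$ and $D\ge\max\{3,\log^2n\}$. Put $L=\min\{m,\log D\}$. If $s<\infty$ and $n\ge dL^{4s+6}$, then*
$$\delta^*(m,D)=\Theta\big(L^{-(2s+1)}\big),\qquad \Delta^*(m,D)=\Theta\big(L^{-(s+1)}\big).$$
*If $s=\infty$ and $n\ge de^{L}$, then both quantities lie between $e^{-CL}$ and $Ce^{-cL}$.*

For a small target $\delta$ and $n\ge d\,\delta^{-C}$, Theorems 4.3, 4.5 and 5.1 give the following menu sizes as necessary and sufficient.

| Goal | Noise with $s$ derivatives | Analytic noise |
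|---|---|---|
| All partworths to within $\delta$, common noise law | $\Theta(\delta^{-1/(2s+1)})$ | $\Theta(\log(1/\delta))$ |
| Top $K$ at gap $\delta$, non-identical noise laws | $\Theta(\delta^{-1/(s+1)})$ | $\Theta(\log(1/\delta))$ |

In every cell, $e^{O(m)}\,n\log n$ choices suffice, and $e^{\Omega(m)}$ displays per item are necessary. For analytic noise the upper bound is $n\log n\cdot\mathrm{poly}(1/\delta)$.

This differs sharply from ranking under i.i.d. noise, where pairs resolve any positive gap given enough data. For both of our problems, a cap on the menu size leaves an error that no amount of data removes. Raising the cap lowers this error until $m$ reaches the order of $\log D$.

## 7 Conclusion

Win counts at several menu sizes recover cardinal partworths under an unknown noise law, and the top $K$ items under non-identical and locally dependent noise. They do so at the optimal rates.

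These rates are worst-case over the partworths, and favorable configurations can be easier. Our upper bounds use uniformly random menus and a catalogue that is large relative to $m$, and we have not optimized the constants. Non-uniform menus, menus comparable in size to the catalogue, and dependence across all items remain open.

## References

- Aiyer, S. and Shao, H. (2026). How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795.
- Alovisetti, D., Mussi, M. and Metelli, A. M. (2026). Learning a ranking from human feedback in log-concave random utility models. arXiv:2610.07973.
- Cherapanamjeri, Y., Daskalakis, C., Farina, G. and Mohammadpour, S. (2025). Learning correlated reward models: statistical barriers and opportunities. arXiv:2510.15839.
- Debreu, G. (1958). Stochastic choice and cardinal utility. *Econometrica* 26.
- DeVore, R. and Lorentz, G. (1993). *Constructive Approximation*. Springer.
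- Gottlieb, D. and Tadmor, E. (1985). Recovering pointwise values of discontinuous data within spectral accuracy. In *Progress and Supercomputing in Computational Fluid Dynamics*.
- Halpern, D., Hossain, S. and Tucker-Foltz, J. (2024). Computing voting rules with elicited incomplete votes. *EC*.
- Horowitz, J. (1996). Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. *Econometrica* 64.
- Komarova, T. (2026). Quantile restrictions, revealed rankings, and the limits of multinomial choice. arXiv:2608.16708.
- Levine, M. (1970). Transformations that render curves parallel. *J. Math. Psychology* 7.
- Luce, R. D. and Tukey, J. (1964). Simultaneous conjoint measurement. *J. Math. Psychology* 1.
- Nguyen, D. (2022). Efficient and accurate top-$K$ recovery from choice data. *UAI*. arXiv:2206.11995.
- Ridder, G. (1990). The non-parametric identification of generalized accelerated failure-time models. *Review of Economic Studies* 57.
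- Rockwell, C. and Yellott, J. (1979). A note on equivalent Thurstone models. *J. Math. Psychology* 19.
- Shah, N. and Wainwright, M. (2018). Simple, robust and optimal ranking from pairwise comparisons. *JMLR* 18.
- Shi, X., Shum, M. and Song, W. (2018). Estimating semi-parametric panel multinomial choice models using cyclic monotonicity. *Econometrica* 86.
- Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. *NeurIPS*.
- Trefethen, L. N. and Weideman, J. A. C. (2014). The exponentially convergent trapezoidal rule. *SIAM Review* 56.
- Vojnović, M. and Yun, S.-Y. (2017). Parameter estimation for Thurstone choice models. arXiv:1705.00136.
- Yellott, J. (1977). The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *J. Math. Psychology* 15.

## 8 Proofs

We use two results from approximation theory.

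*Jackson's theorem* (DeVore and Lorentz, 1993, Chapter 7). A $2\pi$-periodic $C^k$ function $u$ is within $C_k\ell^{-k}\|u^{(k)}\|_\infty$, in the uniform norm, of a trigonometric polynomial of degree at most $\ell$.

*The trapezoidal rule* (Trefethen and Weideman, 2014, Theorem 5.1). Let $k$ be holomorphic on the strip $|\mathrm{Im}\,z|<\alpha$ and tend to zero uniformly at infinity there. Suppose $\int|k(x+\mathrm iy)|\,dx\le\Gamma$ for all $|y|<\alpha$. Then for real $t$ and $q>0$,
$$\Big|\frac1q\sum_{l\in\mathbb Z}k(t+l/q)-\int k\Big|\le\frac{2\Gamma}{e^{2\pi\alpha q}-1}.\tag{1}$$

### 8.1 A closer look at the generalized Borda scores

We first record the properties of the common scale. On $[-3,4]$ we have $1/B\le G'\le B$. Hence on $[-2,3]$,
$$\frac1B\le G\le1-\frac1B,\qquad \frac2B\le A'=\frac{G'}{\sqrt{G(1-G)}}\le C.$$
Let $\Psi$ be the inverse of $A$ on $J^+=A([-2,3])$. This interval contains the $2/B$-neighborhood of $J$, and on it
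$$H_i(y)=F_i(\Psi(y)-U_i),\qquad H_i'\ge c.\tag{2}$$
For finite $s$, the chain rule bounds the first $s+1$ derivatives of $\Psi$ and $H_i$ on $J^+$ by $C$.

For $s=\infty$, the functions $F_i(\cdot-U_i)$, $G$ and $A$ extend holomorphically, with modulus at most $C$, to discs of radius $c$ about the points of $[-2,3]$. Since $A'\ge2/B$, the inverse function theorem gives such extensions of $\Psi$, and hence of $H_i$, about the points of $J$.

**Proof of Lemma 4.1.** Let $R_i=\#\{i':X_{i'}<X_i\}$. Averaging over menus with $X$ fixed gives
$$\tau_i^{(k)}=\mathbb E\binom{R_i}{k-1}\Big/\binom{n-1}{k-1}.$$
Put $P(z)=T_j(1-2z)$. The sum defining $\gamma_{jk}$ is the $(k-1)$-th forward difference at $0$ of $r\mapsto P(r/(n-1))$. Newton's interpolation formula therefore gives
$$\sum_{k=1}^{j+1}\gamma_{jk}\tau_i^{(k)}=\mathbb E\,P\Big(\frac{R_i}{n-1}\Big).$$

By the mean value theorem for differences, $|\gamma_{jk}|\le\sup_{[0,1]}|P^{(k-1)}|/(k-1)!$. Cauchy's estimate on unit circles bounds this by $\max_{|w|\le3}|T_j(w)|$. The recurrence $T_{j+1}=2wT_j-T_{j-1}$ shows that this maximum is at most $7^j$.

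Now condition on $X_i$. The groups not containing $i$ contribute independently to $R_i$, with total variance at most $nd/4$. Their mean contribution equals their contribution to $nG(X_i)$. The group of $i$ contributes between $0$ and $d$ to each of $R_i$ and $nG(X_i)$. Thus
$$\mathbb E\Big|\frac{R_i}{n-1}-G(X_i)\Big|\le\frac{1+d}n+\frac12\sqrt{\frac dn}\le3\sqrt{\frac dn}.$$
Finally, $P$ is $2j^2$-Lipschitz on $[0,1]$, and $P(G(X_i))=\cos(jY_i)$. ∎

**Proof of Lemma 4.2.**

*Step 1: sampling error.* Since $\zeta\le1$, we have $D\ge64^m\log n$. Hence $D_k:=kN_k/n\ge D/(2m)$ and $t:=\sqrt{24m\log n/D}\le1$. The count $W_i^{(k)}$ is binomial with mean $D_k\tau_i^{(k)}\le D_k$. By Bernstein's inequality,
$$\mathbb P\big(|\hat\tau_i^{(k)}-\tau_i^{(k)}|>t\big)\le2e^{-D_kt^2/3}\le2n^{-4}.$$
With probability at least $1-2/n^2$, all these errors are at most $t$. We work on this event. With $c_{ij}=\mathbb E\cos(jY_i)$, Lemma 4.1 gives
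$$\sum_{j=1}^{m-1}\frac{|\hat c_{ij}-c_{ij}|}{j}\le C\big(7^mt+m^2\sqrt{d/n}\big)\le C\zeta.\tag{3}$$

*Step 2: reduction to a convolution.* Extend $\Phi(y)=H_i(y)-y/\pi$ from $(0,\pi)$ to an odd $2\pi$-periodic function. Then $|\Phi|\le1$. Direct integration gives
$$\int_0^\pi\big(\mathbf 1[Y_i\le y]-y/\pi\big)\sin jy\,dy=\frac{\cos jY_i}{j},$$
so the sine coefficients of $\Phi$ are $2c_{ij}/(\pi j)$. Put $\Lambda(y)=\sum_j\lambda_je^{\mathrm ijy}$, and let $*$ denote convolution with respect to $dy/2\pi$. Since $\lambda_j\in[0,1]$ and $\lambda_j=0$ for $|j|\ge4\ell$, (3) gives
$$|e_i-(\Lambda*\Phi-\Phi)|\le C\zeta\quad\text{on }J.\tag{4}$$

*Step 3: the kernel.* By the definition of $\lambda_j$, we have $\Lambda(y)=V(y)\cos^{2\ell}(y/2)$. Here $V=3\mathcal F_{3\ell}-2\mathcal F_{2\ell}$, and $\mathcal F_k=\sum_j(1-|j|/k)_+e^{\mathrm ijy}\ge0$ is the Fejér kernel. The coefficients of $V$ are nonnegative, sum to $5\ell$, and equal $1$ for $|j|\le2\ell$. It follows that
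$$\lambda_j=1\ \ (|j|\le\ell),\qquad\frac1{2\pi}\int_{-\pi}^{\pi}|\Lambda|\le5,\qquad|\Lambda(y)|\le5\ell e^{-\ell y^2/4}\ \ (|y|\le\pi).\tag{5}$$

*Step 4: finite $s$.* Multiply $\Phi$ by a smooth periodic cutoff with values in $[0,1]$ that is supported in $J^+$ and equals $1$ within distance $1/B$ of $J$. Call the product $u$. Its first $s+1$ derivatives are bounded by $C$. By (5), $|\Lambda*(\Phi-u)|\le5\ell e^{-\ell/(4B^2)}$ on $J$. With $r=\Lambda*u-u$, (4) becomes
$$|e_i-r|\le C\delta_2\quad\text{on }J.$$
By (5) and Jackson's theorem, $\|r\|_\infty\le C\ell^{-(s+1)}$. This proves (a).

The Fourier coefficients of $r$ vanish for $|j|\le\ell$. Regard $w$ as a periodic function, and let $w_\ell$ be its Fourier partial sum of degree $\ell$. Then
$$\Big|\int rw\Big|=\Big|\int r(w-w_\ell)\Big|\le\|r\|_2\,\ell^{-s}\|w^{(s)}\|_2\le C\ell^{-(2s+1)}\|w\|_{(s)}.$$
This proves (b).

*Step 5: $s=\infty$.* Fix $y_0\in J$. The function $z\mapsto\Phi(y_0+\arcsin z)$ is holomorphic and bounded by $C$ on a disc of some radius $\nu=\nu(B)<1$. Substitute $z=\sin(y-y_0)$ in its Taylor polynomial of degree $k\le\ell$. This gives a trigonometric polynomial $p$ of degree at most $k$ with
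$$p(y_0)=\Phi(y_0),\qquad |p|\le C(2/\nu)^k,\qquad|\Phi-p|\le C2^{-k}\ \text{ for }|y-y_0|\le\nu/2.$$
Since $\Lambda*p=p$, (5) yields
$$|(\Lambda*\Phi-\Phi)(y_0)|\le C2^{-k}+C\ell(2/\nu)^ke^{-\ell\nu^2/16}.$$
Take $k=\lfloor c\ell\rfloor$ with $c$ small enough. The right side is then exponentially small in $\ell$, and (4) gives (a). ∎

### 8.2 Sample complexity for exact top-$K$ recovery

In proving Theorems 4.3 and 4.5, we may assume that $\delta_1$ is below any prescribed constant. Otherwise $\delta_1$ and $\delta_2$ are both bounded below, and the claims are trivial because gaps and errors are at most $1$. We work on the event of Lemma 4.2 and put $\bar e=\max_i\sup_J|e_i|\le C\delta_1$.

**Proof of Theorem 4.3.** By (2) and the lower bound on the density, for $y\in J$,
$$\Psi(y)>U_i+B\bar e\ \Rightarrow\ \hat H_i(y)>\tfrac12,\qquad\Psi(y)<U_i-B\bar e\ \Rightarrow\ \hat H_i(y)<\tfrac12.$$
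The walk in Step 3 starts in $A([0,1])$, because $G(0)\le1/2\le G(1)$. Each step changes $\Psi$ by at most $B/M$.

Suppose the walk moves right. Then it starts at a point with $\Psi\le U_i+B\bar e$, and it stops no later than the first point with $\Psi>U_i+B\bar e$. In particular, it stays in $J$. It cannot stop while $\Psi<U_i-B\bar e$. The leftward case is symmetric. Hence
$$|\Psi(\hat\mu_i)-U_i|\le B\bar e+B/M\le C\delta_1\quad\text{for all }i.\tag{6}$$
As $\Psi$ is increasing, any two items whose partworths differ by more than twice this bound are ordered correctly. ∎

### 8.3 Sample complexity for partworth recovery

**Proof of Lemma 4.4.** Both terms of $v_k(x)$ are $0$ for $x\le0$ and $1$ for $x\ge1+\kappa$. Clearly $\sum_kv_k(x)=0$, so the terms containing $\psi$ cancel. Also
$$\sum_kv_k(x+u_k)=\sum_k\big[\sigma(x+u_k+u_{k+1})-\sigma(x+u_k+u_{k+2})\big]=0,$$
so the terms containing $\chi$ cancel after a change of variables. Finally, $\int v_k=u_{k+1}-u_{k+2}$. ∎

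For analytic noise, read $s=0$ in the norms of this subsection, while keeping $\delta_2=\delta_1=e^{-cm}+\zeta$.

By (6), $U_a$ and $\Psi(\hat\mu_a)$ are within $C\delta_1$ of $0$, while $U_b$ and $\Psi(\hat\mu_b)$ are within $C\delta_1$ of $1$. Since $2/B\le A'\le C$, there is a constant $\kappa>0$ with
$$U_b-U_a\ge\tfrac12,\qquad A([0,1+\kappa])\subseteq I\subseteq J.\tag{7}$$

Let $\mathcal W$ be the space of functions on $\mathbb R$ that vanish outside $I$ and have $s$ square-integrable derivatives. Their $s$-th derivatives are exactly the elements of $L^2(I)$ orthogonal to the polynomials of degree less than $s$. Integrating by parts gives
$$\|r\|_*=\sup\Big\{\int_I rw:\ w\in\mathcal W,\ \|w^{(s)}\|_2\le1\Big\}.\tag{8}$$
On $\mathcal W$, repeated integration gives $\|w\|_{(s)}\le C\|w^{(s)}\|_2$. In particular, $\|r\|_*\le C\|r\|_{L^2(I)}$.

**Lemma 8.1.** *For every item $j$ and every $Q$ allowed in Algorithm 2, $\|Q\circ\hat H_j-Q\circ H_j\|_*\le C\delta_2$.*

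**Proof.** By (2) and a change of variables,
$$\|Q^{(k)}(H_j+t)\|_{L^2(I)}\le C\qquad(k\le s+1,\ t\in\mathbb R).\tag{9}$$
If $s=0$, use $|Q(\hat H_j)-Q(H_j)|\le\int_{-\bar e}^{\bar e}|Q'(H_j+t)|\,dt$. By (9) and Minkowski's inequality, its $L^2(I)$ norm is at most $C\bar e\le C\delta_2$.

If $s\ge1$, write $Q(\hat H_j)-Q(H_j)=Q'(H_j)e_j+r$, where
$$|r|\le\bar e\int_{-\bar e}^{\bar e}|Q''(H_j+t)|\,dt.$$
As before, $\|r\|_{L^2(I)}\le C\bar e^2\le C\delta_2$.

For the linear term, take $w\in\mathcal W$ with $\|w^{(s)}\|_2\le1$. On $I$, the derivatives of $w$ and of $Q'\circ H_j$ of order less than $s$ are bounded by $C$. Those of order $s$ have $L^2$ norm at most $C$, by the chain rule and (9). The product rule gives $\|w\,Q'(H_j)\|_{(s)}\le C$. Apply Lemma 4.2(b) to this product, and use (8). ∎

**Proof of Theorem 4.5.** Fix an item $i$.

*A good feasible point exists.* On $F([-4,4])$, the function $F^{-1}/(U_b-U_a)$ and its first $s+1$ derivatives are bounded by $C$. Multiplying by a cutoff gives a $2\pi$-periodic function $Q^*$ that agrees with it on $F([-2,2])$ and satisfies $\|Q^*\|_{(s+1)}\le C_0$. This fixes the choice of $C_0$. By (2),
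$$Q^*\circ H_a-Q^*\circ H_j=\frac{U_j-U_a}{U_b-U_a}\quad\text{on }J,\text{ for every item }j.$$
The Fourier partial sum of $Q^*$ of degree $M$ is feasible and is within $C/M$ of $Q^*$ in $L^2$. Since $H_j'\ge c$, the same holds in $L^2(I)$ after composition with $H_j$. Take this partial sum and $\theta=(U_i-U_a)/(U_b-U_a)$. By Lemma 8.1, the objective value is at most $C\delta_2^2$.

*Every good feasible point has the right $\theta$.* Let $(\hat Q,\hat\theta_i)$ be the computed solution. Its objective value is also at most $C\delta_2^2$. By Lemma 8.1 again, the functions
$$r_2=\hat Q\circ H_a-\hat Q\circ H_b-1,\qquad r_3=\hat Q\circ H_a-\hat Q\circ H_i-\hat\theta_i$$
satisfy $\|r_2\|_*,\|r_3\|_*\le C\delta_2$. Apply Lemma 4.4 with $\kappa$ from (7) and
$$(u_1,u_2,u_3)=(U_a,U_b,U_i),\quad(\theta_1,\theta_2,\theta_3)=(0,1,\hat\theta_i),\quad\chi=\hat Q\circ F,\quad\psi=\chi(\cdot-U_a).$$
The term $k=1$ vanishes. Substituting $x=\Psi(y)$ in the other two gives
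$$\hat\theta_i(U_b-U_a)-(U_i-U_a)=\sum_{k=2}^3\int_I r_k(y)\,v_k(\Psi(y))\Psi'(y)\,dy.$$
By (7), the functions $v_k(\Psi)\Psi'$, extended by zero, belong to $\mathcal W$. Their first $s$ derivatives are bounded by $C$. By (8), the right side is at most $C\delta_2$ in absolute value.

Thus one increasing affine map sends every $\hat\theta_i$ to within $C\delta_2$ of $U_i$. Step 3 of Algorithm 2 is invariant under such maps, and $U$ has minimum $0$ and maximum $1$. The theorem follows. ∎

### 8.4 Lower bounds

We use two base laws, both with median $0$. The *Fejér law* has density $f_0(z)=(1-\cos z)/(\pi z^2)$. The *Gumbel law* has distribution function $F_0(z)=\exp(-e^{-z}\log2)$. In each case, $F_0$ is entire and its density $f_0$ is positive on $[-5,5]$.

Let $Z_1,\dots,Z_n$ be i.i.d. with law $F_0$. Fix real numbers $u_1,\dots,u_n$ and a special item $o$. For a continuous function $g$, let $\rho^g$ be the model with perceived utilities
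$$u_j+Z_j\quad(j\ne o),\qquad u_o+Z_o+g(Z_o).$$
Call two functions with a common period *equidistributed* if their values at a uniform point of that period have the same law.

**Lemma 8.2.** *Let $q\ge1$ be an integer, and let $g_1,g_2$ be continuous, $1/q$-periodic and equidistributed.*

*(a) For the Fejér law, $\rho^{g_1}$ and $\rho^{g_2}$ have the same distribution of rankings on every menu of size at most $q$.*

*(b) For the Gumbel law, their choice distributions on every menu are within total variation distance $e^{-3q}$.*

**Proof.** The models agree on menus that do not contain $o$. Fix a menu $S\ni o$ and an event $E$ determined by the ranking of $S$. Let $P(w)$ be the probability of $E$ when the perceived utility of $o$ is fixed at $w$. Put $k_v(z)=f_0(z)P(u_o+z+v)$. By periodicity, the probability of $E$ under $\rho^g$ is
$$\int k_{g(z)}(z)\,dz=q\int_0^{1/q}\Big[\frac1q\sum_{l\in\mathbb Z}k_{g(t)}(t+l/q)\Big]dt.$$
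If the bracket is replaced by $\int k_{g(t)}(z)\,dz$, the result is the same for $g_1$ and $g_2$. So if (1) applies to every $k_v$, $v\in\mathbb R$, with parameters $\alpha$ and $\Gamma$, the two probabilities differ by at most
$$\frac{4\Gamma}{e^{2\pi\alpha q}-1}.\tag{10}$$

(a) Let $E$ specify the whole ranking. Then $P(w)$ is a product of two factors, one for the items ranked above $o$ and one for those below. Each factor is obtained from the constant $1$ by applying, once per item $j$, an operation
$$p(w)\ \longmapsto\ \int_0^\infty f_0(w\pm t-u_j)\,p(w\pm t)\,dt.$$
The Fejér density satisfies $|f_0(x+\mathrm iy)|\le Ce^{|y|}/(1+x^2)$. By induction, $P$ is entire and $|P(x+\mathrm iy)|\le(Ce^{|y|})^{|S|-1}$. We may therefore take any $\alpha>0$, with $\Gamma=(Ce^\alpha)^{|S|}$. Since $|S|<2\pi q$, (10) tends to $0$ as $\alpha\to\infty$.

(b) Let $E$ be the event that the winner lies in a given set $S'\subseteq S$. The maximum of independent shifted Gumbel variables is a shifted Gumbel variable, independent of the index that attains it. Hence, for some $p\in[0,1]$ and $\beta>0$,
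$$P(w)=p+\big(\mathbf 1[o\in S']-p\big)\exp(-\beta e^{-w}).$$
For $|y|\le\pi/3$, this gives $|P(x+\mathrm iy)|\le2$. On the same strip, $f_0$ tends to zero uniformly at infinity and $\int|f_0(x+\mathrm iy)|\,dx=1/\cos y\le2$. Take $\alpha=\pi/3$ and $\Gamma=4$. Then (10) is at most $16/(e^{6q}-1)\le e^{-3q}$. ∎

We will compute distributions of displacements with the following fact. If $p$ is smooth and $2\pi$-periodic and $\psi$ is continuous, then $\psi(p)p'$ is the derivative of a periodic function. Hence
$$\int_0^{2\pi}\psi(p(x))\,(1-p'(x))\,dx=\int_0^{2\pi}\psi(p(x))\,dx.\tag{11}$$

**Lemma 8.3.** *There is $r_0>0$ such that for every $0<r\le r_0$ there are increasing bijections $\varphi_1,\varphi_2$ of $\mathbb R$ and numbers $0<\eta_1<\eta_2=\pi/2$ with the following properties.*

*(i) $\varphi_k(0)=0$, and $\varphi_k(x)-x$ is $2\pi$-periodic.*

*(ii) On the strip $re^{2|\mathrm{Im}\,x|}\le r_0$, the function $\varphi_k(x)-x$ is holomorphic, with modulus at most $Cre^{2|\mathrm{Im}\,x|}$.*

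*(iii) The displacements $g_k(z)=\varphi_k(\varphi_k^{-1}(z)+\eta_k)-z$ are equidistributed.*

*(iv) $\eta_2-\eta_1\ge r^2$.*

**Proof.** Put $p(x)=\arcsin(r\sin x)$. We make both displacements equidistributed with $\pi/2+2p$.

*The second map.* Let $\varphi_2(x)=x-p(2x)$. For small $r_0$ it is increasing and satisfies (i) and (ii). Since $p(x+\pi)=-p(x)$,
$$g_2(\varphi_2(x))=\varphi_2(x+\pi/2)-\varphi_2(x)=\pi/2+2p(2x).$$
By (11), applied to $p(2x)$, the function $g_2$ has the required distribution.

*The first map.* Define a map $T$ of $\mathbb R$ by
$$T(x-p(x))=x+p(x)+\pi/2.$$
By (11), $T(z)-z$ has the required distribution. It remains to conjugate $T$ to a translation. We use the fact that $T$ lifts a Möbius map of the circle.

Write $\mathbf e(x)=(\cos\frac x2,\sin\frac x2)^\top$. For $z=x-p(x)$ and $w=x+p(x)$, the definition of $p$ reads $\sin\frac{w-z}2=r\sin\frac{w+z}2$. Expanding both sides gives
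$$(1-r)\sin\tfrac w2\cos\tfrac z2=(1+r)\cos\tfrac w2\sin\tfrac z2.$$
So $\mathbf e(w)$ is parallel to $\mathrm{diag}(1-r,1+r)\,\mathbf e(z)$. Let $\mathbf R_t$ denote rotation by the angle $t$. Then $\mathbf e(T(z))$ is parallel to $\mathbf M\mathbf e(z)$, where
$$\mathbf M=(1-r^2)^{-1/2}\,\mathbf R_{\pi/4}\,\mathrm{diag}(1-r,1+r).$$
This matrix has determinant $1$ and trace $\sqrt{2/(1-r^2)}=2\cos(\eta_1/2)$, where
$$\eta_1=\frac\pi2-\arcsin\frac{r^2}{1-r^2}.$$
This choice gives (iv).

Let $\mathbf P$ have first column $\mathbf e(0)$ and second column $\big(\mathbf M\mathbf e(0)-\cos\frac{\eta_1}2\,\mathbf e(0)\big)/\sin\frac{\eta_1}2$. The Cayley–Hamilton theorem gives $\mathbf M\mathbf P=\mathbf P\mathbf R_{\eta_1/2}$. Also, $\mathbf P$ is within $O(r)$ of the identity. Identifying $\mathbb R^2$ with $\mathbb C$, we can write $\mathbf Pz=(1-\beta)z+\beta\bar z$ for a complex number $\beta=O(r)$. Define
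$$\varphi_1(x)=x+2\arg\big(1-\beta+\beta e^{-\mathrm ix}\big).$$
Then $\mathbf e(\varphi_1(x))$ is parallel to $\mathbf P\mathbf e(x)$. For small $r_0$, the map $\varphi_1$ is increasing and satisfies (i). It satisfies (ii) because
$$\mathrm i\,(\varphi_1(x)-x)=\log(1-\beta+\beta e^{-\mathrm ix})-\log(1-\bar\beta+\bar\beta e^{\mathrm ix}).$$

Finally, $\mathbf M\mathbf P\mathbf e(x)=\mathbf P\mathbf e(x+\eta_1)$. So $T(\varphi_1(x))$ and $\varphi_1(x+\eta_1)$ agree modulo $2\pi$. Both are $x+\pi/2+O(r)$, so they are equal. Thus $g_1(z)=T(z)-z$, which proves (iii). ∎

**Proof of Theorem 5.1.** Put $q=\lceil L\rceil\le2L$ and $h=1/(2\pi q)$. Use the Fejér law if $L=m$, and the Gumbel law otherwise. For a small constant $c_1$ depending only on $s$, put
$$r=c_1h^s\quad(s<\infty),\qquad r=c_1e^{-2/h}\quad(s=\infty).$$

*Regularity.* Let $\varphi$ satisfy property (ii) of Lemma 8.3, and put $\phi(x)=h\varphi(x/h)$. For finite $s$, Cauchy's estimate bounds the $j$-th derivative of $\phi(x)-x$ on $\mathbb R$ by
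$$Crh^{1-j}\le Cc_1\qquad(0\le j\le s+1).$$
For $s=\infty$, we have $|\phi(x)-x|\le Cc_1$ on the strip $|\mathrm{Im}\,x|\le1$. In either case, for small $c_1$, we have $\phi'\ge1/2$ and $|\phi(x)-x|\le1/4$ on $\mathbb R$. By the chain rule, or by Cauchy's estimate when $s=\infty$, the distribution function $F_0\circ\phi$, centered at its median, is $(s,B_0(s))$-regular for a suitable $B_0(s)$.

*The pair in (a).* Let $\phi_k(x)=h\varphi_k(x/h)$, with $\varphi_k$ from Lemma 8.3. Choose multiples $u_1,\dots,u_n$ of $1/q$ in $[0,1]$, with $u_o<1$, and with the values $0$ and $1$ both taken by other items. In model $k\in\{1,2\}$, put
$$\epsilon_j=\phi_k^{-1}(Z_j)\ \text{ for all }j,\qquad U_j=u_j\ \ (j\ne o),\qquad U_o=u_o+h\eta_k.$$
The noise is i.i.d. with median $0$, and $h\eta_k\le1/(4q)$, so both models are homogeneous. Their values of $U_o$ differ by at least $hr^2$. This is at least $cL^{-(2s+1)}$ for finite $s$, and at least $e^{-CL}$ for $s=\infty$.

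Applying the increasing map $\phi_k$ to all perceived utilities changes no ranking. This map commutes with translation by $1/q$, so
$$\phi_k(X_j)=u_j+Z_j\quad(j\ne o),\qquad\phi_k(X_o)=u_o+Z_o+hg_k(Z_o/h).$$
The functions $hg_k(\cdot/h)$ are $1/q$-periodic and equidistributed. So Lemma 8.2 applies to this pair.

*The pair in (b).* Let $o=K$. Put $u_j=1$ for $j<K$, $u_K=u_{K+1}=1/2$, and $u_j=0$ for $j>K+1$. Let $\phi_\pm(x)=x\mp hr\cos(x/h)$. The regularity argument above covers these maps. In the two models, put
$$X_j=u_j+Z_j\quad(j\ne K),\qquad X_K=\tfrac12+\phi_\pm^{-1}(Z_K).$$
The partworth of item $K$ is the median $1/2+x_\pm$ of $X_K$, where $x_\pm=\pm hr\cos(x_\pm/h)$. Hence $hr/2\le\pm x_\pm\le hr$. Items $K$ and $K+1$ therefore change places between the models, and both gaps are at least $hr/2$. This is at least $cL^{-(s+1)}$ for finite $s$, and at least $e^{-CL}$ for $s=\infty$.

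By (11), the displacement $\phi_\pm^{-1}(z)-z$ is equidistributed with $\pm hr\cos(z/h)$, whose distribution does not depend on the sign. So Lemma 8.2 applies to this pair too.

*Indistinguishability.* If $L=m$, then $q=m$, and Lemma 8.2(a) gives exact equality on all allowed menus. Otherwise $q\ge\log D$. Couple the runs of the procedure under the two models so that they offer the same menus until the first differing choice. By Lemma 8.2(b), each menu containing $o$ causes a difference with probability at most $e^{-3q}$, and other menus cause none. The total variation distance is therefore at most $De^{-3q}\le D^{-2}\le1/9$. ∎

### 8.5 Effect of the menu size

**Proof of Theorem 6.1.** An estimator with error less than half the separation in Theorem 5.1(a) gives a test between those two models. A top-$K$ estimator gives a test between the models of part (b). Each test errs with probability at least $4/9$ under one of the two models. This proves the lower bounds.

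The upper bounds are trivial if $L<80$. Otherwise, run the balanced survey with the smaller cap $m'=\lfloor L/20\rfloor\ge4$. Since $\log n\le\sqrt D$ and $D\ge e^L$,
$$8^{m'}\sqrt{\frac{\log n}D}\le8^{L/20}e^{-L/4}\le e^{-L/8}.$$

For finite $s$, take $M=\lceil L^{2s+1}\rceil$. The assumption on $n$ gives $m'^2\sqrt{d/n}\le L^{-(2s+1)}$, so $\zeta\le CL^{-(2s+1)}$.

For $s=\infty$, take $M=\lceil e^L\rceil$. Then $m'^2\sqrt{d/n}\le L^2e^{-L/2}$, so $\zeta\le Ce^{-L/8}$.

Theorems 4.3 and 4.5 now give the stated upper bounds, with success probability at least $1-2/n^2\ge3/4$. ∎
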